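# A Least-Squares Proof of the Error Bounds for Diffusion Path Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Kullback–Leibler error bounds of Young et al. for diffusion path sequential Monte Carlo, covering the Ornstein–Uhlenbeck time-reversal, stochastic interpolants and annealed Langevin dynamics. The score solves a least-squares problem that moves slowly along the path, so its regularity in time follows by comparing two risks. A convexity inequality for posterior means handles the singular coefficient of the interpolant drift. The only imported results are time reversal and the entropy form of Girsanov's theorem. The original statement fails if it is read with an unweighted score error and universal constants. We make the required weights and constants explicit and show that they are necessary.

## 1 Introduction

One way to sample a density $\pi\propto e^{-V_\pi}$ is to follow a curve of Gaussian convolutions from a normal law to $\pi$. Young et al. [23] estimate the scores along this curve with a particle system, and call the resulting method diffusion path sequential Monte Carlo (DPSMC). Their main result, [23, Theorem 1], bounds the Kullback–Leibler (KL) error for three dynamics: the Ornstein–Uhlenbeck (OU) time-reversal, a stochastic interpolant (SI), and diffusion-annealed Langevin dynamics (DALD). The three cases rest on three separate discretisation analyses [4, 6, 11].

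We prove the theorem without those analyses. The argument needs no stochastic localisation, no Itô formula for the score, no score perturbation lemma and no Wasserstein calculus. Our contributions are the following.

**(C1)** We bound the change of the score in time by comparing least-squares risks. This gives the DALD bound, with one term improved.

**(C2)** We control the transport part of the SI drift, whose coefficient blows up at time zero. The proof in [23] leaves this part out.

**(C3)** We treat all three dynamics through one comparison inequality, valid for every step size and for estimators that depend on the whole past, as particle estimators do.

**(C4)** We show that the score error must be weighted and that the constant in the OU bound cannot be universal.

**Notation.** The Euclidean norm is $|\cdot|$. For random vectors, $\langle U,U'\rangle=\mathbb E[U\cdot U']$ and $\|U\|^2=\langle U,U\rangle$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only. Since $\pi$ is the target, we write $\omega=\arcsin 1$ for the right angle.

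## 2 Technical Background

Let $Y\sim\pi$ and $Z\sim\nu=\mathcal N(0,\mathbf I)$ be independent. For a schedule $\lambda_t$ increasing to $\lambda_1=1$, put
$$a_t=\sqrt{\lambda_t},\qquad b_t=\sqrt{1-\lambda_t},\qquad I_t=a_tY+b_tZ .$$
The diffusion path is $\mu_t=\mathrm{Law}(I_t)$, with score $s_t=\nabla\log\mu_t$. The posterior $\varrho_{t,x}$ is the law of $Y$ given $I_t=x$, and $m_t(x)$ is its mean. A base variance $\sigma^2\ne1$ reduces to this setting on dividing the state by $\sigma$.

**Score and velocity.** For a smooth, compactly supported field $F$, let $D=\mathbb E\,\mathrm{div}F(I_t)$. Integration by parts shows that the inner products of $F(I_t)$ with $s_t(I_t)$, $s_1(Y)$ and $Z$ are $-D$, $-a_tD$ and $b_tD$. This gives the target and denoising identities [12, 21]
$$\mathbb E[s_1(Y)\mid I_t]=a_ts_t(I_t),\qquad \mathbb E[Z\mid I_t]=-b_ts_t(I_t).\tag{1}$$
They hold whenever $Y$ has a positive $C^1$ density with integrable score. The second says that $a_tm_t(x)=x+b_t^2s_t(x)$. Differentiating $\mathbb E\,\phi(I_t)$ for test functions $\phi$ gives $\partial_t\mu_t+\mathrm{div}(\mu_tv_t)=0$, where
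$$v_t(x)=\mathbb E[\dot I_t\mid I_t=x]=\beta_t\,(x+s_t(x)),\qquad \beta_t=\dot a_t/a_t.\tag{2}$$

**Two classical facts.** Neither of the following results involves discretisation.

*Fact 1 (existence and time reversal).* Let $\gamma>0$. Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous curve of probability densities with bounded second moments and $\mathrm{KL}(\mu_0\|\nu)<\infty$, solving $\partial_t\mu_t+\mathrm{div}(\mu_tv_t)=0$. Suppose that $v$ and $s=\nabla\log\mu$ are smooth on $(0,1)\times\mathbb R^d$ and square-integrable against $\mu_t(\mathrm dx)\,\mathrm dt$. Then there is a continuous Markov process with $X_t\sim\mu_t$ such that, for $u\le t$,
$$X_t-X_u=\int_u^t(v_r+\gamma s_r)(X_r)\,\mathrm dr+\sqrt{2\gamma}\,(W_t-W_u),\tag{3}$$
$$X_t-X_u=\int_u^t(v_r-\gamma s_r)(X_r)\,\mathrm dr+\sqrt{2\gamma}\,(\bar W_t-\bar W_u).\tag{4}$$
Here $W$ and $\bar W$ are Brownian motions. The increments of $W$ after $u$ are independent of $(X_r)_{r\le u}$, and those of $\bar W$ before $t$ are independent of $(X_r)_{r\ge t}$.

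Existence is the superposition principle [20], the Markov property follows from local pathwise uniqueness, and (4) is time reversal under finite entropy [5, 14]. Equation (3) is the diffusion path SDE of [2, 23].

*Fact 2 (Girsanov bound; [18, Proposition 1], applied conditionally on $\Theta$).* Let $W$ be an $(\mathcal F_t)$-Brownian motion with law $\mathbb W$, let $g$ be progressively measurable, and let $\Theta$ be $\mathcal F_0$-measurable. Then $B=W+\int_0^\cdot g_t\,\mathrm dt$ satisfies
$$\mathrm{KL}\big(\mathrm{Law}(\Theta,B)\,\|\,\mathrm{Law}(\Theta)\otimes\mathbb W\big)\le\tfrac12\int_0^1\|g_t\|^2\,\mathrm dt .$$

### 2.1 Related Work

**Reverse diffusions.** Comparing a sampler with an exact process by Girsanov's theorem is standard [6, 7]. Benton et al. [4] bound the discretisation term by stochastic localisation, and Conforti et al. [10] by stochastic control. Shorter martingale arguments are now known [1, 22], and Baliga [3, Lemma 42] gives a short argument through Fisher information along the heat flow. Our OU case belongs to this family, and we claim no new idea there.

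**Annealed Langevin dynamics and interpolants.** Cordero-Encinar et al. [11], following Guo et al. [15], compare DALD with a process that follows the path exactly. We keep that comparison. Time regularity of the score is usually obtained from perturbation lemmas that regard $\mu_u$ as a noised copy of $\mu_t$ [6, 7, 9, 17]. The added noise has variance $1-\lambda_u/\lambda_t$, which for the cosine schedule is of order $(t-u)/t$ near zero. Our risk comparison is uniform in time. Han [16] treats Brownian interpolants with general couplings, under early stopping.

**Borrowed devices.** The regression label below is the mixed score identity [12]. Averaging (3) and (4) is the idea of Lyons and Zheng [19]. Inequality (9) is the entropic stability of Chen and Eldan [8], which Divol et al. [13] use in a closely related way for entropic transport maps. We prove each of these where it is needed.

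## 3 The Sampler

DPSMC takes $K$ steps. For OU, the first $N_{\rm LL}$ of them only produce an initial law $p_0$, and we set $n=K-N_{\rm LL}$. For SI and DALD, $n=K$ and $p_0=\nu$. Let $h=1/n$ and $t_k=kh$. The iterates are the grid values of
$$\mathrm d\hat X_t=\hat f_t\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t,\qquad \hat X_0\sim p_0,\tag{5}$$
where $B$ is a Brownian motion, and the output law is $p_1=\mathrm{Law}(\hat X_1)$. The choices made in [23] are:

| Dynamics | $a_t$ | $\gamma$ | $\hat f_t$ on $[t_k,t_{k+1})$ |
|---|---|---|---|
| OU (exponential integrator) | $e^{-T(1-t)}$ | $T$ | $T(\hat X_t+2S_k)$ |
| SI (Euler–Maruyama) | $\sin\omega t$ | $1$ | $V_k+S_k$ |
| DALD (Euler–Maruyama) | $\sin\omega t$ | $1/\epsilon$ | $S_k/\epsilon$ |

Here $S_k$ estimates the score and $V_k$ the velocity. For $k\ge1$, $V_k=\beta_{t_k}(\hat X_{t_k}+S_k)$. At time zero $\beta_t$ is infinite, and $V_0$ is a direct estimate of $v_0=\omega\,\mathbb EY$. The SI sampler of [23] matches the base variance to the target, which in our units means $\mathbb E|Y|^2=d$.

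We use one structural property of the particle system. The estimates at step $k$ are measurable functions of $\hat X_{t_0},\dots,\hat X_{t_k}$ and a seed $\Xi$ independent of $(\hat X_0,B)$. This covers resampling, adaptation and interaction between samples. It also covers particles inherited from the initialisation, by drawing them from their conditional law given $\hat X_0$.

## 4 Theoretical Analysis

**Assumption 1.** $M_2=\mathbb E|Y|^2<\infty$, and $\nabla V_\pi$ is Lipschitz, with least constant $L_\pi$.

**Assumption 2.** Every $s_t$, $t\in[0,1]$, is $L$-Lipschitz.

In [23], $V_\pi$ is assumed strongly convex outside a compact set in order to obtain a finite $L$. We need only $L$ itself.

Put $\ell=\max(1,L_\pi)$ and $M=\max(M_2,d)$. Integration by parts gives $\|s_1(Y)\|^2=\mathbb E\,\Delta V_\pi(Y)\le L_\pi d$. By (1), the label $\zeta_t=a_ts_1(Y)-b_tZ$ satisfies
$$s_t(I_t)=\mathbb E[\zeta_t\mid I_t],\qquad \|s_t(I_t)\|^2\le\|\zeta_t\|^2\le\ell d.\tag{6}$$
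For the cosine schedule $a_t=\sin\omega t$, we have $s_0(x)=-x$, so $L\ge\ell$. For that schedule, (2) also gives
$$\|v_t(I_t)\|\le\|\dot I_t\|\le\omega\sqrt M.\tag{7}$$

By (2), (6) and (7), Fact 1 applies to each row of the table. Let $X$ be the resulting process, independent of $\Xi$, and write
$$\mathbf s_t=s_t(X_t),\qquad \mathbf v_t=v_t(X_t),\qquad \mathbf m_t=m_t(X_t).$$
As in [23], accuracy is measured on inputs with the exact marginals. From now on, $S_k$, $V_k$ and $\hat f_t$ are therefore evaluated along $X$.

**Assumption 3.** The estimates satisfy
$$\sum_{k<n}\gamma h\,\|\mathbf s_{t_k}-S_k\|^2\le\varepsilon_{\rm score}^2\quad\text{(OU, DALD)},\qquad \sum_{k<n}h\,\|\mathbf v_{t_k}+\mathbf s_{t_k}-V_k-S_k\|^2\le\varepsilon_{\rm score}^2\quad\text{(SI)}.$$

The first proposition reduces the problem to the drift, and the next two bound its increments. They are proved in Appendices A.1–A.3.

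**Proposition 1 (Comparison).** *Under Assumption 1, for each of the three dynamics,*
$$\mathrm{KL}(\pi\|p_1)\le\mathrm{KL}(\mu_0\|p_0)+\frac1{4\gamma}\int_0^1\|\mathbf v_t+\gamma\mathbf s_t-\hat f_t\|^2\,\mathrm dt .$$

**Proposition 2 (Score increments).** *Under Assumptions 1 and 2, for the cosine schedule and $0\le t-u\le h$,*
$$\|X_t-X_u\|^2\lesssim h^2M+\gamma hd,\qquad \|\mathbf s_t-\mathbf s_u\|^2\lesssim L^2(h^2M+\gamma hd)+hL^{3/2}\sqrt{dM}.$$

**Proposition 3 (Velocity increments).** *Under Assumptions 1 and 2, for SI and $t\in[t_k,t_{k+1}]$,*
$$\|\mathbf v_t-\mathbf v_{t_k}\|^2\lesssim dL^2\big(h+(k+1)^{-2}\big).$$

**Theorem 1.** *Suppose Assumptions 1 and 3 hold, together with Assumption 2 in (ii) and (iii). For all $n\ge1$ and $T,\epsilon>0$, DPSMC with (i) OU, (ii) SI and (iii) DALD dynamics satisfies*
$$\begin{aligned}
\text{(i)}\quad&\mathrm{KL}(\pi\|p_1)\le\mathrm{KL}(\mu_0\|p_0)+2T\ell\,\frac{d\,(1+4T)}{K-N_{\rm LL}}+2\varepsilon_{\rm score}^2,\\
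\text{(ii)}\quad&\mathrm{KL}(\pi\|p_1)\lesssim\frac{dL^2}{K}+\varepsilon_{\rm score}^2,\\
\text{(iii)}\quad&\mathrm{KL}(\pi\|p_1)\lesssim\epsilon\Big(1+\frac{L^2}{K^2\epsilon^2}\Big)(M_2+d)+\frac{dL^2}{K\epsilon^2}\Big(1+\frac{L}{K\epsilon}\Big)+\varepsilon_{\rm score}^2 .
\end{aligned}$$

The proof is in Appendix A.4. These are the three bounds of [23, Theorem 1]. In (iii), their $L^2/(K^2\epsilon^4)$ becomes $L^2/(K^2\epsilon^2)$, which is no larger on their range $\epsilon\le1$. Our formulation differs from the printed one in two other respects, and Appendix B shows that both changes are forced.

**Weights in the score error.** The display defining $\varepsilon_{\rm score}$ in [23] uses the unweighted sum $\sum_kh\|\mathbf s_{t_k}-S_k\|^2$. With that sum and universal constants, all three bounds are false. For OU and DALD, our weight $\gamma h$ is the one used in the theorems that [23] invokes; see [4, Assumption 1] and [11, A1].

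For SI, our weight at step $k\ge1$ is $h(1+\beta_{t_k})^2$. This suits the estimators of [23]. Their Proposition 4 bounds the squared error of the mixed identity with a prefactor $\lambda_{t_k}$, and $\lambda_t(1+\beta_t)^2\le1+\omega^2$.

**The constant in (i).** The factor $T\ell$ is not displayed in [23] and has to be read as part of the implied constant. Neither $T$ nor $\ell$ can be removed, even with exact scores.

## 5 Discussion

Each discretisation estimate above comes from a property of conditional expectations. For OU, the rescaled score is a martingale, so its squared increments telescope. For the cosine schedule, the score minimises a slowly varying risk. For SI, the posteriors form an exponential family.

If the fields $v_t$ are also $L$-Lipschitz, Proposition 3 follows from the risk comparison with $\dot I_t$ in place of $\zeta_t$. Appendix A.3 serves only to avoid that extra hypothesis.

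**Limitations and future work.** Like the original theorem, ours takes the accuracy of the estimator as a hypothesis. We do not determine how many particles are needed to meet it.

## Organisation of the appendix

Appendix A proves Propositions 1–3 and Theorem 1. Appendix B contains the counterexamples and is not used in the proof.

## A Theoretical Analysis

### A.1 Comparison with the Exact Process (Proof of Proposition 1)

For any continuous path $B$, equation (5) can be solved explicitly, one step at a time. Hence $\hat X_1=\Phi(\hat X_0,\Xi,B)$ for a measurable map $\Phi$, and $p_1$ is the image of $p_0\otimes\mathrm{Law}(\Xi)\otimes\mathbb W$ under $\Phi$.

By (3), the process $X$ solves the same equation with driving path
$$B'=W+\frac1{\sqrt{2\gamma}}\int_0^\cdot(\mathbf v_t+\gamma\mathbf s_t-\hat f_t)\,\mathrm dt .$$
Thus $\Phi(X_0,\Xi,B')=X_1\sim\pi$. The claim follows from data processing, the chain rule, and Fact 2 with $\Theta=(X_0,\Xi)$. ∎

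### A.2 Score Increments (Proof of Proposition 2)

Averaging (3) and (4) cancels the score. By (7),
$$\|X_t-X_u\|\le\omega h\sqrt M+\sqrt{2\gamma hd},$$
which is the first claim.

For a vector field $F$, define the risk $R_t(F)=\|\zeta_t-F(I_t)\|$. By (6) and Pythagoras,
$$R_t(F)^2=R_t(s_t)^2+\|(s_t-F)(I_t)\|^2,\qquad R_t(s_t)\le\sqrt{Ld}.\tag{8}$$
The point $(a_t,b_t)$ moves at speed $\omega$, so $\|I_t-I_u\|\le\omega h\sqrt M$ and $\|\zeta_t-\zeta_u\|\le\omega h\sqrt{Ld}$. Every $L$-Lipschitz $F$ therefore satisfies
$$|R_t(F)-R_u(F)|\le\delta:=2\omega hL\sqrt M .$$
Since $s_u$ minimises $R_u$,
$$R_t(s_u)\le R_u(s_u)+\delta\le R_u(s_t)+\delta\le R_t(s_t)+2\delta .$$
By (8), $\|(s_t-s_u)(I_t)\|^2\le4\delta\sqrt{Ld}+4\delta^2$. Finally, $X_t$ has the law of $I_t$, so
$$\|\mathbf s_t-\mathbf s_u\|\le\|(s_t-s_u)(I_t)\|+L\|X_t-X_u\| .$$
Squaring gives the second claim. ∎

### A.3 Velocity Increments (Proof of Proposition 3)

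Here $\gamma=1$ and $M=M_2=d$. Put $u=t_k$. Proposition 2 gives $\|X_t-X_u\|^2\lesssim dh$ and $\|\mathbf s_t-\mathbf s_u\|^2\lesssim dL^2h$.

If $k=0$, the claim follows from (7). If $u\ge1/3$, it follows from these two bounds with (2) and (6), because $\beta_r=\omega\cot\omega r$ is bounded and Lipschitz on $[1/3,1]$.

In the remaining case, $h\le u\le t\le2/3$. On $[0,2/3]$ we have $b_r\ge1/2$ and $v_r(x)=\omega\,(m_r(x)-a_rx)/b_r$. Also $\|\mathbf m_r\|\le\sqrt d=\|X_r\|$. Hence, with $\Delta=\mathbf m_t-\mathbf m_u$,
$$\|\mathbf v_t-\mathbf v_u\|^2\lesssim\|\Delta\|^2+dh ,$$
and it suffices to bound $\|\Delta\|$.

**Step 1: convexity.** Let $c_r=a_r/b_r^2$. On $[0,2/3]$ this function is Lipschitz and $c_r\asymp r$. The posteriors have the form
$$\varrho_{r,x}(y)=\pi(y)\exp\big(c_r\,x\cdot y-\tfrac12a_rc_r|y|^2-\psi_r(x)\big).$$
The gradient $\nabla\psi_t(x)=c_tm_t(x)=s_t(x)+x/b_t^2$ is $5L$-Lipschitz. So for all $x,x',z$,
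$$0\le\mathrm{KL}(\varrho_{u,x'}\|\varrho_{t,x+z})\le\mathrm{KL}(\varrho_{u,x'}\|\varrho_{t,x})+c_t\,z\cdot\big(m_t(x)-m_u(x')\big)+\tfrac{5L}2|z|^2 .$$
Minimising over $z$ yields
$$c_t^2\,|m_t(x)-m_u(x')|^2\le10L\;\mathrm{KL}(\varrho_{u,x'}\|\varrho_{t,x}).\tag{9}$$

Add the reverse divergence on the right. The normalising constants cancel, and the two divergences sum to
$$(c_tx-c_ux')\cdot\big(m_t(x)-m_u(x')\big)-\tfrac12(a_tc_t-a_uc_u)\int|y|^2\,(\varrho_{t,x}-\varrho_{u,x'})(\mathrm dy).$$
Set $(x,x')=(X_t,X_u)$ and take expectations. Both posteriors average to $\pi$, so the last term vanishes. We obtain
$$c_t^2\|\Delta\|^2\le10L\,\big[(c_t-c_u)\langle X_t,\Delta\rangle+c_u\langle X_t-X_u,\Delta\rangle\big].\tag{10}$$

**Step 2: the two inner products.** Let $r\in[u,t]$ and $q\in\{u,t\}$. By (2) and (7),
$$\|\mathbf v_r\|\lesssim\sqrt d,\qquad\|X_r+\mathbf s_r\|=\|\mathbf v_r\|/\beta_r\lesssim t\sqrt d,\qquad\|\mathbf s_r\|\lesssim\sqrt d .$$
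Expand $X_r-X_q$ by (3) if $q=u$, and by (4) if $q=t$. In each case the Brownian term is independent of $\mathbf m_q$, so $\langle X_r-X_q,\mathbf m_q\rangle=O(hd)$. Moreover $\langle X_q,\mathbf m_q\rangle=\langle I_q,Y\rangle=a_qd$. Thus $\langle X_r,\mathbf m_q\rangle=a_ud+O(hd)$, and consequently
$$\langle X_t,\Delta\rangle=O(hd),\qquad\langle\mathbf s_r,\mathbf m_q\rangle=\langle X_r+\mathbf s_r,\mathbf m_q\rangle-\langle X_r,\mathbf m_q\rangle=O(td).$$
Pairing (4) with $\mathbf m_t$ and (3) with $\mathbf m_u$ gives
$$\langle X_t-X_u,\Delta\rangle=\int_u^t\big(\langle\mathbf v_r,\Delta\rangle-\langle\mathbf s_r,\mathbf m_t+\mathbf m_u\rangle\big)\,\mathrm dr\lesssim h\sqrt d\,\|\Delta\|+htd .$$

Inequality (10) now reads
$$t^2\|\Delta\|^2\lesssim L\big(h^2d+th\sqrt d\,\|\Delta\|+t^2hd\big).$$
By Young's inequality, $\|\Delta\|^2\lesssim dL^2h^2/t^2+dLh$. Since $h/t\le1/k$, the proof is complete. ∎

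### A.4 Sampling Error (Proof of Theorem 1)

We apply Proposition 1 in each case, with $k$ the index for which $t\in[t_k,t_{k+1})$.

**(i)** The drift in (4) is $TX_r$. So for $0\le t-u\le h$,
$$X_u=\alpha X_t+\sqrt{1-\alpha^2}\,G,\qquad\alpha=e^{-T(t-u)},$$
with $G\sim\nu$ independent of $X_t$. Identity (1), with $X_t$ in the role of $Y$, gives $\mathbb E[\mathbf s_t\mid X_u]=\alpha\mathbf s_u$.

Let $J_t=\|\mathbf s_t\|^2$, which is at most $\ell d$ by (6). Then
$$\|\mathbf s_t-\mathbf s_u\|^2=J_t-J_u+2(1-\alpha)J_u\le J_t-J_u+2Th\ell d .$$
Jensen's inequality gives $\alpha^2J_u\le J_t$, and hence $J_u\le J_t+2Th\ell d$. Apply the first bound to the pair $(t_k,t)$ and the second to $(t,t_{k+1})$:
$$\|\mathbf s_t-\mathbf s_{t_k}\|^2\le J_{t_{k+1}}-J_{t_k}+4Th\ell d .$$
The integral over $[0,1]$ telescopes and is at most $h\ell d(1+4T)$. The drift error is $2T(\mathbf s_t-S_k)$, so
$$\mathrm{KL}(\pi\|p_1)\le\mathrm{KL}(\mu_0\|p_0)+T\int_0^1\|\mathbf s_t-S_k\|^2\,\mathrm dt\le\mathrm{KL}(\mu_0\|p_0)+2Th\ell d(1+4T)+2\varepsilon_{\rm score}^2 .$$

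**(ii)** Here $p_0=\mu_0$. By Propositions 2 and 3,
$$\mathrm{KL}(\pi\|p_1)\lesssim\int_0^1\big(\|\mathbf v_t-\mathbf v_{t_k}\|^2+\|\mathbf s_t-\mathbf s_{t_k}\|^2\big)\,\mathrm dt+\varepsilon_{\rm score}^2\lesssim hdL^2\sum_{k<K}\big(h+(k+1)^{-2}\big)+\varepsilon_{\rm score}^2 .$$
The sum is less than $3$.

**(iii)** Again $p_0=\mu_0$, and the drift error is $\mathbf v_t+(\mathbf s_t-S_k)/\epsilon$. By (7) and Proposition 2,
$$\mathrm{KL}(\pi\|p_1)\lesssim\epsilon M+\frac{L^2h^2M}{\epsilon}+\frac{L^2hd}{\epsilon^2}+\frac{hL^{3/2}\sqrt{dM}}{\epsilon}+\varepsilon_{\rm score}^2 .$$
The fourth term is the geometric mean of $\epsilon M$ and $h^2L^3d/\epsilon^3$, so it is at most their sum. Substituting $h=1/K$ and $M\le M_2+d$ gives (iii). ∎

## B Necessity of the Weights and Constants

Throughout this appendix $p_0=\mu_0$. For an isotropic Gaussian target, a suitable scalar control variate makes the test function of [23] independent of the particle. DPSMC then computes exact scores.

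### B.1 The Weights

Take $\pi=\nu$, so that $s_t(x)=-x$ and $v_t=0$. Let every estimate be exact, except that a fixed vector $z$ is added to $S_j$. The unweighted error is $\bar\varepsilon^{\,2}=h|z|^2$. The output law is $\mathcal N(gz,\tau\mathbf I)$ for scalars $g$ and $\tau$, so $\mathrm{KL}(\pi\|p_1)\ge g^2|z|^2/(2\tau)$.

- For OU with $e^{hT}=2$ and $j=n-1$, we get $g=2$ and $\tau=3$.
- For SI with $j=1$, we get $g=h(1+\beta_h)(1-h)^{K-2}\to e^{-1}$ as $K\to\infty$, and $\tau\le2$.
- For DALD with $\epsilon=h$ and $j=n-1$, we get $g=1$ and $\tau=2$.

Letting $|z|\to\infty$ shows that the coefficient of $\bar\varepsilon^{\,2}$ must be at least of order $T$, $K$ and $1/\epsilon$, respectively.

Up to an arbitrarily small Gaussian perturbation, these are instances of the generic Algorithm 1 of [23]. Use one particle, and at step $j$ use the denoising identity with a forward kernel concentrated near $a_{t_j}x+b_{t_j}^2z/a_{t_j}$.

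### B.2 The Constant in the OU Bound

**The factor $\ell$.** Take $T=1$ and $\pi=\mathcal N(0,\mathbf I/\ell)$ with $\ell=e^2n/2$, and use exact scores. The last step adds independent noise of variance at least $2/n$, which bounds the density $p_1$ from above. Hence
$$\mathrm{KL}(\pi\|p_1)\ge\tfrac d2\big(\log(2\ell/n)-1\big)=\tfrac d2\asymp\ell\cdot\frac{d(1+T)}n .$$

**The factor $T$.** Take $\pi=\nu$, exact scores and $e^{hT}=4$. Each step maps $x$ to $-2x+\sqrt{15}\,\xi$ with $\xi\sim\nu$, so the output variance is at least $4^n=e^T$. Thus $\mathrm{KL}(\pi\|p_1)\ge d(T-1)/2$, whereas $d(1+T)/n\le3d$.

**Small steps.** If the estimator is known only to satisfy Assumption 3, the factor $T$ is needed for small steps too. Take $\pi=\nu$, and fix $n\ge2$ and $\eta=hT\le1$. Let $P$ and $Q$ be the joint densities of the first $n$ grid values under $X$ and under the exact-score sampler. Their transitions are Gaussian with variances $1-e^{-2\eta}$ and $e^{2\eta}-1$, so each step has Hellinger affinity at most $(\cosh\eta)^{-d/2}$. Therefore
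$$\int\min(P,Q)\le\int\sqrt{PQ}\le\kappa:=(\cosh\eta)^{-d(n-1)/2}.$$

On the event $\{Q\ge P\}$, add $\kappa^{-1/3}$ to the first coordinate of the last score estimate. Assumption 3 then holds with $\varepsilon_{\rm score}^2=\kappa^{1/3}$, which tends to zero as $d\to\infty$.

The sampler receives this shift with probability at least $1-\kappa$. Its unshifted first coordinate is a centred Gaussian whose variance does not depend on $d$. So $p_1(x_1\le0)\le2\kappa$ for large $d$, while $\pi(x_1\le0)=1/2$. Data processing gives, for large $d$,
$$\mathrm{KL}(\pi\|p_1)\ge\tfrac12\log\frac1{2\kappa}-\log2\gtrsim\frac{dT^2}{n}.$$
This matches Theorem 1(i) for $T\ge1$.
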